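# Characterizing Re-Disclosure of Forgotten Data in Audits of Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of Machine Unlearning (MU) can leak the membership of retained records through the model's answers. Information also flows the other way: the auditor chooses its queries using the deleted record, and so returns part of that record to an owner who has just erased it. In this paper, we show that no accurate audit closes both channels, and we determine the exchange rate between them.

For every interactive protocol and every Lipschitz learner with Gaussian smoothing, we prove $K\le\varepsilon+r/N$. Here $K$ is the relative entropy required by the audit's error rates, $\varepsilon$ is the membership leakage of one retained record, $r$ is the information re-disclosed about the deleted record, and $N$ is an effective sample size. For high-dimensional Gaussian mean estimation on $n$ records, $N=n-1$ and every split between the two channels is asymptotically attained.

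In this model we also find sharp thresholds in total variation. Hiding membership from an auditor who knows the other records costs $Kn$ nats of re-disclosure, and up to four times as much with fixed queries. If the auditor does not know the other records, the least leakage below the threshold is $\Theta((1+r)^{-1/2})$.

## 1 Introduction

*Machine Unlearning* removes a record's influence from a trained model, usually because its subject has asked to be forgotten [2, 3]. Since the model owner may ignore the request, an auditor checks the result by querying the model. Tang, Joshi and Kundu [1] point out that such a *behavioral* audit exposes the retained set. For a given query sequence $Q$, they lower-bound this leakage through an alignment coefficient $\gamma_Q$. The coefficient can vanish, and they suggest choosing compliance-relevant queries as one possible defense.

However, compliance-relevant queries are computed from the deleted record, and the owner sees them. An auditor who queries the record itself undoes the erasure. An auditor who ignores the record when choosing queries must collect enough to audit *any* record, including the retained ones. We therefore ask: **how much of the forgotten record must an audit give back in order to protect the retained set?**

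Our answer is the following.

> The evidence in an audit is at most the leakage on one retained record plus $1/N$ times the information re-disclosed about the forgotten record. For Gaussian mean estimation, protecting the retained set from an informed auditor thus requires re-disclosure that grows linearly with the training set, although only one record was deleted.

The lower bounds allow arbitrary messages and any number of rounds (Sec. 3). We match them with explicit protocols on a convex model, including the leading constants of both thresholds (Sec. 4).

## 2 Related Works

### 2.1 Machine Unlearning

Exact unlearning reproduces retraining [2, 3]. Certified unlearning approximates it, commonly by adding Gaussian noise to the output [4, 5]. Every audit should accept exact retraining and reject an owner who deletes the wrong record, so our lower bounds use only these two behaviors.

**Definition 1 (Learning and Unlearning Endpoints).** Records are i.i.d. from a law $\mu$ on $\mathbb R^d$. For a permutation-invariant learner on $n$ records, let $\theta(z,c)$ be the model trained with $z$ in one position. The *context* $c$ consists of the other $n-1$ records and the learner's coins.

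An owner with $n+1$ records is asked to delete $X$. The honest endpoint is $\theta(Z,c)$, where $Z$ is a retained record. The dishonest endpoint, which deletes $Z$ instead, is $\theta(X,c)$.

### 2.2 Auditing Machine Unlearning

Two lines of work are closest to ours.

**(i) Audits and their leakage.** Behavioral audits typically apply membership inference [6] to the deleted data [7]. Tang et al. [1] study the resulting leakage for fixed queries with Gaussian response noise, and leave adaptive protocols open. Cohen et al. [8] show that deletions themselves can expose undeleted records. Park et al. [9] defeat audits by recognizing queries that resemble deleted records, which is a further reason to hide the record. To our knowledge, the amount that queries must reveal has not been studied.

**(ii) Two-party information trade-offs.** For set membership, a querier who reveals $r$ bits forces the database to reveal $n/2^{O(r)}$ bits [10, 11]. Proposition 3.2 adapts this idea.

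For Gaussian vectors with correlation $\rho$, Hadar et al. [12] bound the evidence for correlation by $\rho^2$ times the total information exchanged. Related linear bounds hold for Gap-Hamming [13, 14]. For the Gaussian mean, these results indicate that the two parties must together reveal $\Omega(n)$ nats.

We go further in three ways. We replace the owner's total information by the membership leakage of one record, for a class of nonlinear learners. We obtain the exact threshold when leakage is small only in total variation. We also determine a different law for auditors who do not know the other records.

We use the compliance and curiosity games of [1], with random data. Let $X,Z,z^*\sim\mu$ and $c$ be independent. The auditor always holds $X$, and $\tau$ denotes the transcript.

| Game | Null world | Alternative world |
|---|---|---|
| Compliance | honest: $\theta(Z,c)$ | dishonest: $\theta(X,c)$ |
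| Curiosity about $z^*$ | non-member: $\theta(Z,c)$ | member: $\theta(z^*,c)$ |

**Definition 2 (Accuracy, Leakage and Re-Disclosure).** An audit is *$(\alpha,\alpha')$-accurate* if it accepts the dishonest endpoint with probability at most $\alpha$ and rejects the honest one with probability at most $\alpha'$. We assume $\alpha,\alpha'>0$ and $e:=\alpha+\alpha'<1$. Between the member and non-member worlds, define:

- the *uninformed leakage* $\beta_{\rm un}$, the total variation distance between the laws of $(\tau,X,z^*)$;
- the *informed leakage* $\beta_{\rm inf}$, the same distance for $(\tau,X,z^*,c)$;
- $\varepsilon:=\mathrm{KL}(P^{\rm non}\|P^{\rm mem})$, for the laws of $(\tau,X,z^*,c)$.

The *re-disclosure* is the mutual information $r:=I(X;\tau)$ in the honest world.

Thus $\beta_{\rm un}\le\beta_{\rm inf}\le\sqrt{\varepsilon/2}$. The uninformed auditor models a surrogate-model attack [6]. The leakage of [1] for the fixed endpoints $\theta(z^*,c)$ and $\theta(Z,c)$, averaged over the data, lies between $\beta_{\rm inf}$ and $2\beta_{\rm inf}$.

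Logarithms are natural, $\Phi$ is the standard normal distribution function, and

$$K:=(1-\alpha')\log\frac{1-\alpha'}{\alpha}+\alpha'\log\frac{\alpha'}{1-\alpha},\qquad q_e:=\Phi^{-1}(1-e/2),\qquad \Lambda:=1+\log\frac1\alpha .$$

Note that $0<K\le\Lambda$.

## 3 Re-Disclosure in Audits of Machine Unlearning

### 3.1 Threat Model

**Goals.** The auditor decides compliance and is curious about retained records. The honest owner has erased $X$ but sees the transcript, as does anyone who later obtains its logs.

**Access.** The parties exchange finitely many messages. Each is drawn from a law determined by the earlier messages and the sender's input, which is $X$ or the model. Public coins are part of $\tau$. Each message has a density with respect to a measure that does not depend on the sender's input; this covers all discrete messages and all answers with Gaussian noise.

The verdict is a private, possibly randomized function of $(\tau,X)$. In a *fixed-query* audit, as in [1], the auditor sends one message $Q$ and the owner replies once.

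**Assumptions.** Lemma 3.1 and Proposition 3.2 hold for every learner. The theorems use the following assumption.

**Assumption 3 (Smooth Learner).** The model depends on $c$ through a pair $(\omega,W)$, with $W$ a standard Gaussian vector independent of $\omega$, and

$$\theta(z,c)=\Psi\big(F(z,\omega)+W\big).$$

Here $\Psi$ is measurable and each $F(\cdot,\omega)$ is $L$-Lipschitz. The law $\mu$ has a finite second moment and satisfies $\mathcal W_2^2(\nu,\mu)\le 2C\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$, where $\mathcal W_2$ is the quadratic Wasserstein distance. Put $N:=1/(CL^2)$.

The standard Gaussian satisfies this transport inequality with $C=1$ [15]. We call a smooth learner *affine* if $\mu=\mathcal N(0,I_d)$, $C=1$, and each $F(\cdot,\omega)$ is affine. Two examples follow.

1. Take convex risk minimization with penalty $\frac\lambda2\|w\|^2$, loss gradients that are $M$-Lipschitz in the record, and output noise $\mathcal N(0,\sigma^2I)$. The minimizer is $M/(\lambda n)$-Lipschitz in each record, so $N=(\lambda n\sigma/M)^2/C$.
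2. The *Gaussian mean* has $\mu=\mathcal N(0,I_d)$, loss $\frac12\|w-z\|^2$, the same penalty, and no added noise. The other records supply the smoothing: $W$ is their sum divided by $\sqrt{n-1}$, and $F(z)=z/\sqrt{n-1}$. This learner is affine with $N=n-1$.

### 3.2 Bridging Compliance, Curiosity and Re-Disclosure

The two games share one likelihood ratio. They differ only in where it is evaluated. Below, $\mathbb E_c$ and $\mathbb E_Z$ integrate over the *prior* laws of $c$ and $Z$. In other expectations, $(\tau,X)$ has its honest law.

**Lemma 3.1 (Shared Likelihood Ratio).** There are $f_\tau,g_\tau\ge0$ with the following property. For any coupling of $X\sim\mu$ with a model $\theta$ distributed as $\theta(Z,c)$, the transcript has conditional density $f_\tau(X)g_\tau(\theta)$ with respect to its honest law. Put

$$h_\tau(z,c)=g_\tau(\theta(z,c)),\qquad \bar h_\tau(c)=\mathbb E_Zh_\tau(Z,c),\qquad R_\tau(z)=\mathbb E_ch_\tau(z,c),$$

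and let $G\sim\mu$ be independent of $\tau$.

(a) In the honest world, $X$ and $c$ are independent given $\tau$. Their posteriors are $\mu_\tau:=f_\tau\mu$ and $\bar h_\tau$ times the prior of $c$. Also, $r=\mathbb E\,\mathrm{KL}(\mu_\tau\|\mu)$.

(b) The compliance likelihood ratio is $R_\tau(X)$, and the uninformed membership likelihood ratio is $R_\tau(z^*)$. Moreover,

$$\beta_{\rm un}=\mathbb E(1-R_\tau(G))_+=\mathbb E(R_\tau(G)-1)_+,$$

$$\beta_{\rm inf}=\mathbb E\,\mathbb E_c\big(\bar h_\tau(c)-h_\tau(G,c)\big)_+,\qquad \varepsilon=\mathbb E\,\mathbb E_c\Big[\bar h_\tau(c)\log\frac{\bar h_\tau(c)}{h_\tau(G,c)}\Big].$$

(c) If the audit is $(\alpha,\alpha')$-accurate, some function $\varphi(\tau,X)\in(0,1/\alpha]$ satisfies $\mathbb E[\varphi R_\tau(X)]\le1$ and $\mathbb E\log\varphi\ge K$.

*Proof.* The transcript density is the product of the message densities. Group the factors by sender and normalize each group to have prior mean one. Transcripts for which a normalizer vanishes have probability zero under every coupling. This gives $f_\tau$ and $g_\tau$. Parts (a) and (b) follow by integrating out the unobserved variables.

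For (c), assign the score $(1-\alpha')/\alpha$ to acceptance and the smaller score $\alpha'/(1-\alpha)$ to rejection. By accuracy, the dishonest mean score is at most $1$ and the honest mean log-score is at least $K$. Let $\varphi$ be the conditional mean score given $(\tau,X)$, and apply Jensen's inequality. ∎

**Proposition 3.2 (Arbitrary Learners).** Let $v=1-e$. Let $\iota\le\sqrt{r/2}$ be the total variation distance between $(\tau,X)$ and $(\tau,G)$, which is the advantage in recognizing the deleted record from the log. Every $(\alpha,\alpha')$-accurate audit satisfies

$$v\le\beta_{\rm un}+\iota,\qquad \beta_{\rm un}\ge\frac v2\exp\Big(-\frac{2(r+\log2)}v\Big).$$

*Proof.* Accuracy gives $v\le\mathbb E(1-R_\tau(X))_+$. Replacing $X$ by $G$ changes the right side by at most $\iota$, which proves the first bound.

The event $\{R_\tau\le1-v/2\}$ has probability at least $v/2$ at $X$, and at most $2\beta_{\rm un}/v$ at $G$. Data processing gives $r\ge\frac v2\log\frac{v}{2\beta_{\rm un}}-\log2$. ∎

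In particular, an audit with $r=0$ exposes a retained record at least as well as it checks the deleted one, whatever the alignment coefficient.

Exponential decay in $r$ does occur. Let the model store records drawn uniformly from $\{0,1\}^d$. As in [10], the auditor sends the first $b$ bits of $X$, and the owner returns the stored records with that prefix. The errors are at most $n2^{-d}$, while $r=b\log2$ and $\beta_{\rm inf}\le2^{1-b}$. Our main theorem rules out such shortcuts for smooth learners when leakage is measured by $\varepsilon$.

**Theorem 3.3 (Privacy–Re-Disclosure Trade-off).** Under Assumption 3, every $(\alpha,\alpha')$-accurate interactive audit satisfies

$$K\ \le\ \mathrm{KL}\big(P^{\rm hon}_{\tau,X}\,\|\,P^{\rm dis}_{\tau,X}\big)\ \le\ \varepsilon+\frac rN .$$

*Proof.* The middle term is $-\mathbb E\log R_\tau(X)$. By Lemma 3.1(c) and Jensen's inequality, $\mathbb E\log(\varphi R_\tau(X))\le0$. This proves the first inequality.

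For the second, assume $\varepsilon,r<\infty$. Given $\tau$, couple $X\sim\mu_\tau$ optimally with $G\sim\mu$. (Here and below, couplings are built for fixed $\tau$ and the resulting estimates are averaged.) Then $G$ is independent of $\tau$, and

$$L^2\,\mathbb E\|X-G\|^2\le 2r/N. \tag{1}$$

Put $\Delta=F(X,\omega)-F(G,\omega)$. Translating $W$ by $\Delta$ gives

$$R_\tau(X)=\mathbb E_c\Big[h_\tau(G,c)\exp\big(\langle\Delta,W\rangle-\tfrac12\|\Delta\|^2\big)\Big]. \tag{2}$$

Now draw $c$ from its posterior, independently of $(X,G)$ given $\tau$. Restrict (2) to $\{\bar h_\tau>0\}$, write it as a posterior mean, and apply Jensen's inequality. After averaging,

$$-\mathbb E\log R_\tau(X)\le\mathbb E\log\frac{\bar h_\tau(c)}{h_\tau(G,c)}-\mathbb E\langle\Delta,W\rangle+\tfrac12\mathbb E\|\Delta\|^2 .$$

The first term is $\varepsilon$. The last is at most $r/N$ by (1).

It remains to treat the middle term. Interaction can make the pair $(X,G)$ depend on $W$. However, $X$ alone is independent of $c$, since $(X,c)$ has its honest law. Likewise $G$ alone is independent of $c$, since its law given $(\tau,c)$ is $\mu$. As $W$ is centered and independent of $\omega$,

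$$\mathbb E\langle F(X,\omega)-F(0,\omega),W\rangle=\mathbb E\langle F(G,\omega)-F(0,\omega),W\rangle=0 .$$

Both integrands are integrable by Cauchy–Schwarz. Hence $\mathbb E\langle\Delta,W\rangle=0$. ∎

### 3.3 Fixed-Query Audits

Large $\varepsilon$ can come from rare events, so Theorem 3.3 does not by itself give a membership advantage. We next prove bounds in total variation, starting with the audits of [1].

**Theorem 3.4 (Fixed-Query Trade-off).** Under Assumption 3, every fixed-query audit with total error at most $e$ satisfies

$$1-e\le\beta_{\rm un}+2\Phi\big(\sqrt{r/(2N)}\big)-1 .$$

Hence $r\ge2Nq_{e+\beta_{\rm un}}^2$ whenever $e+\beta_{\rm un}\le1$.

*Proof.* Include the public coins in $Q$. Given $Q$, couple $X$ optimally with $G\sim\mu$, independently of $(Z,c)$. Then $G$ is independent of $Q$, and (1) holds because $I(X;Q)\le r$. Let $y(z)$ be the reply to $Q$ from the model $\theta(z,c)$.

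The triples $(Q,y(Z),G)$ and $(Q,y(G),G)$ have the non-member and member laws of $(\tau,z^*)$. In both, $X$ is generated from $(Q,G)$ by the same kernel. Thus $(Q,y(Z),X)$ and $(Q,y(G),X)$ are within $\beta_{\rm un}$ in total variation.

Given $(Q,X,G,\omega)$, the replies $y(G)$ and $y(X)$ are the same randomized function of two unit-covariance Gaussians whose means differ by at most $L\|X-G\|$. As in [19], the distance between $(Q,y(G),X)$ and $(Q,y(X),X)$ is therefore at most

$$\mathbb E\big[2\Phi(L\|X-G\|/2)-1\big]\le2\Phi\big(\sqrt{r/(2N)}\big)-1,$$

by concavity and (1). The honest and dishonest views are at distance at least $1-e$, so the triangle inequality finishes the proof. ∎

**Remark 3.5 (Non-Convex Training).** Apart from the transport inequality, this proof needs only that the laws of $\theta(z,c)$ and $\theta(z',c)$ are within $2\Phi(L\|z-z'\|/2)-1$ in total variation. By Gaussian composition [22], this also holds, for a suitable $L$, for noisy gradient descent on a non-convex loss whose gradients are uniformly Lipschitz in the record.

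### 3.4 Interactive Audits

For affine learners, the threshold $NK$ of Theorem 3.3 persists in total variation.

**Theorem 3.6 (Leakage below the Threshold).** Let the learner be affine and let $0<\delta\le1$. Every $(\alpha,\alpha')$-accurate interactive audit with $r\le(1-\delta)NK$ satisfies

$$\beta_{\rm inf}\ge\frac{\delta^2K}{8\Lambda},\qquad \beta_{\rm un}\ge\frac{(\delta K/\Lambda)^3}{600\sqrt{1+r}} .$$

*Proof.* See Appendices A and B. ∎

Neither bound depends on the dimension, the number of rounds, or the length of the owner's messages.

## 4 Evaluation on Convex Models

### 4.1 Setup

We evaluate the bounds analytically on the Gaussian mean, with predictor $x\mapsto\langle\theta,x\rangle$. Fix $\alpha,\alpha'$, and let $n\to\infty$ with $d/n\to\infty$. In this regime single records are detectable from the mean [21].

An audit is *behavioral* if the owner only returns predictions with Gaussian noise of a fixed positive variance, as in [1].

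### 4.2 Results

**Theorem 4.1 (Matching Audits).** For every $\delta>0$ there is $C'=C'(\alpha,\alpha',\delta)$ such that the following exist for all large $n$.

(i) For each $s\in[0,1]$, an $(\alpha,\alpha')$-accurate adaptive behavioral audit with $r\le(sK+\delta)n$ and $\varepsilon\le(1-s)K+\delta$. For $s=1$ it also has $\beta_{\rm inf}\le C'/\sqrt n$.

(ii) A one-query behavioral audit with total error at most $e$, $r\le(2q_e^2+\delta)n$ and $\beta_{\rm inf}\le C'/\sqrt n$.

(iii) For each integer $1\le m\le n$, an $(\alpha,\alpha')$-accurate three-message audit with $r\le m\log2$ and $\beta_{\rm un}\le C'/\sqrt m$.

*Proof.* See Appendix C. ∎

**The trade-off is exact.** By Theorem 3.3 and part (i), nonnegative budgets for $(\varepsilon,r/n)$ are asymptotically achievable exactly when they sum to at least $K$.

**The thresholds are sharp.** Theorems 3.4, 3.6 and 4.1 give the following least leakages under a budget $r$. Implied constants depend only on $\alpha,\alpha',\delta$.

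| Audits | Budget | Least $\beta_{\rm inf}$ | Least $\beta_{\rm un}$ |
|---|---|---|---|
| Fixed-query, total error $e$ | $r\le(1-\delta)2q_e^2n$ | $\Theta(1)$ | $\Theta(1)$ |
| Fixed-query, total error $e$ | $r\ge(1+\delta)2q_e^2n$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Interactive | $r\le(1-\delta)Kn$ | $\Theta(1)$ | $\Theta((1+r)^{-1/2})$ |
| Interactive | $r\ge(1+\delta)Kn$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

Every budget is feasible, since querying all coordinates gives an accurate audit with $r=0$. For $\alpha=\alpha'=0.05$, the thresholds are about $5.41n$ and $2.65n$ nats. Their ratio tends to $4$ as $\alpha=\alpha'\to0$.

**Interaction helps most against an uninformed auditor.** In part (iii), the owner hides its model among decoys. The auditor returns a verdict on each candidate, and the owner reports the verdict on the real one. Uninformed leakage $\beta\ge C'/\sqrt n$ then costs $O(\beta^{-2})$ bits. For constant $\beta<1-e$, a fixed-query audit needs $\Omega(n)$ bits.

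## 5 Discussion and Future Work

### 5.1 From Single Records to Batches

A batch of $k$ records can be treated as one record in $\mathbb R^{kd}$, with a batch also serving as the curiosity target. The Gaussian mean is then affine with $N=(n-k)/k$, and all our lower bounds apply. We have not determined the optimal leakage on a single retained record under batch deletion.

### 5.2 Consequences for Privacy-Preserving Audits

Query restriction and output noise, both discussed in [1], are interactive protocols in our sense. No combination of them escapes Theorem 3.3.

Training noise behaves differently. In the first example after Assumption 3, $N$ grows as $\sigma^2$. More training noise therefore raises the required re-disclosure $N(K-\varepsilon)$ at fixed accuracy and leakage $\varepsilon<K$.

The main open question is whether the informed bound of Theorem 3.6 holds for every smooth learner.

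## 6 Conclusion

**Contributions.** We identified the auditor's queries as a channel that returns forgotten data to the owner. We proved an additive trade-off between this channel and retained-set leakage, for all interactive audits of smooth learners. For the Gaussian mean, we determined the achievable region, two sharp thresholds, and the order of uninformed leakage below the interactive threshold.

**Limitations.** Leakage is averaged over i.i.d. data, and we report no experiments. The bounds are information-theoretic, so they do not exclude computationally secure two-party protocols. The matching audits assume that the owner follows the protocol with the model it holds. They establish tightness and do not defend against forged answers [9].

## Appendix A. Proof of Theorem 3.6: Informed Auditor

We cancel the linear term in (2) using a world in which the training record is slightly *anti*-correlated with $X$. Chakrabarti and Regev [13] pair equal and opposite correlations. Unequal ones give the sharp constant.

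Fix $t\in(0,1]$ and put $a=t/(1+t)$. Define

$$h^-_\tau(x,c)=\mathbb E_Z\,h_\tau\big(-tx+\sqrt{1-t^2}\,Z,\ c\big),\qquad R^-_\tau(x)=\mathbb E_ch^-_\tau(x,c).$$

The record $-tX+\sqrt{1-t^2}\,Z$ has law $\mu$. By Lemma 3.1, $R^-_\tau(X)$ is the likelihood ratio of the world trained on this record. Hence $\mathbb ER^-_\tau(X)=1$.

Couple $X$ and $G$ as in (1). Because $F$ is affine, translating $W$ by $-t\Delta$ gives

$$R^-_\tau(X)=\mathbb E_c\Big[h^-_\tau(G,c)\exp\big(-t\langle\Delta,W\rangle-\tfrac{t^2}2\|\Delta\|^2\big)\Big].$$

Apply Hölder's inequality to this identity and (2). We have $a-(1-a)t=0$, $a+(1-a)t^2=t$ and $\|\Delta\|^2\le\|X-G\|^2/N$. Therefore

$$R_\tau(X)^aR^-_\tau(X)^{1-a}\ge\exp\Big(-\frac{t\|X-G\|^2}{2N}\Big)\,\mathbb E_c\min\{h_\tau(G,c),h^-_\tau(G,c)\}.$$

Since $\mathbb E_c\bar h_\tau=1$, the right side is at least $1-\xi$, where

$$\xi=\frac{t\|X-G\|^2}{2N}+\mathbb E_c\big(\bar h_\tau(c)-h_\tau(G,c)\big)_++\mathbb E_c\big(\bar h_\tau(c)-h^-_\tau(G,c)\big)_+ .$$

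The second term has mean $\beta_{\rm inf}$. The third has mean at most $\beta_{\rm inf}$, by Jensen's inequality and because $-tG+\sqrt{1-t^2}\,Z$ has law $\mu$ given $\tau$. Thus $\mathbb E\xi\le tr/N+2\beta_{\rm inf}$.

Take $\varphi$ from Lemma 3.1(c). Hölder's inequality and $1+a\log\varphi\le\varphi^a\le\alpha^{-a}$ give

$$1\ge\mathbb E\big[(\varphi R_\tau(X))^aR^-_\tau(X)^{1-a}\big]\ge\mathbb E[\varphi^a(1-\xi)]\ge1+aK-\alpha^{-a}\,\mathbb E\xi .$$

Since $(1+t)\alpha^{-a}\le\exp(t\Lambda)$, this rearranges to

$$K\le\exp(t\Lambda)\Big(\frac rN+\frac{2\beta_{\rm inf}}t\Big).$$

Choose $t=\delta/(2\Lambda)$. Then $(1-\delta/2)K\le(1-\delta)K+2\beta_{\rm inf}/t$, so $\beta_{\rm inf}\ge\delta^2K/(8\Lambda)$. ∎

## Appendix B. Proof of Theorem 3.6: Uninformed Auditor

The ratio $R_\tau$ is nearly log-convex. If it is small at $X$ and close to one at $G$, it must exceed one slightly beyond $G$, where a membership attack can see it. This is related to the lower-tail inequality for convex functions in [18]. We construct the third point by perturbing Föllmer's drift, a device due to Eldan and Lee [17].

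We use two facts from [16, Proposition 1, Theorem 2 and Lemma 10], for $\mu=\mathcal N(0,I_d)$.

- If $\mathrm{KL}(\nu\|\mu)<\infty$, there are a Brownian motion $B$ and an adapted process $u$ such that $B_1+\int_0^1u_s\,ds\sim\nu$ and $\mathbb E\int_0^1\|u_s\|^2ds=2\,\mathrm{KL}(\nu\|\mu)$.
- For any adapted $u'$, the law of $B_1+\int_0^1u'_s\,ds$ has relative entropy at most $\frac12\mathbb E\int_0^1\|u'_s\|^2ds$ with respect to $\mu$.

**Three points.** Put $\zeta=\delta K/(10\Lambda)$, $t=\zeta/\sqrt{1+r}$ and $a=t/(1+t)$. Given $\tau$, apply the first fact to $\mu_\tau$, and set

$$U=\int_0^1u_s\,ds,\qquad G=B_1,\qquad X=G+U,\qquad X'=G-tU .$$

Then $\mathbb E\|U\|^2\le2r$ and $G=aX+(1-a)X'$. By the second fact and Pinsker's inequality, $(\tau,X')$ is within $t\sqrt{r/2}\le\zeta$ of $(\tau,G)$ in total variation.

**Convexity.** Up to a constant factor, $R_\tau(x)\exp(\|x\|^2/(2N))$ equals

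$$\mathbb E_\omega\int g_\tau(\Psi(y))\exp\Big(\frac{\|x\|^2}{2N}-\frac{\|y-F(x,\omega)\|^2}2\Big)\,dy .$$

Each exponent is convex in $x$, since $F$ is affine and $N^{-1/2}$-Lipschitz. By Hölder's inequality, the whole expression is log-convex. Also $a\|X\|^2+(1-a)\|X'\|^2-\|G\|^2=t\|U\|^2$. Hence

$$(1+t)\log R_\tau(G)\le t\log R_\tau(X)+\log R_\tau(X')+\frac{t(1+t)\|U\|^2}{2N}. \tag{3}$$

**A likely event.** Let $E$ be the event that $\log R_\tau(G)\ge-\zeta t$ and $\log R_\tau(X')\le\zeta t$. On $E$, (3) gives

$$\log R_\tau(X)\ge-3\zeta-\frac{(1+t)\|U\|^2}{2N}. \tag{4}$$

We have $1-\exp(-\zeta t)\ge\zeta t/2$ and $\exp(\zeta t)-1\ge\zeta t$. So Lemma 3.1(b) and Markov's inequality give

$$p:=\Pr(E^c)\le\frac{2\beta_{\rm un}}{\zeta t}+\frac{\beta_{\rm un}}{\zeta t}+\zeta=\zeta+\frac{3\beta_{\rm un}\sqrt{1+r}}{\zeta^2}.$$

**Conclusion.** Lemma 3.1(c) and $\log y\le y-1$ imply

$$\mathbb E\big[\mathbf 1_E\log(\varphi R_\tau(X))\big]\le p,\qquad \mathbb E[\mathbf 1_E\log\varphi]\ge K-p\log(1/\alpha).$$

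Together with (4), these give $K\le\Lambda p+3\zeta+(1+t)r/N$. Now use $r/N\le(1-\delta)K\le\Lambda$ and $t\le\zeta$ to obtain

$$\delta K\le5\Lambda\zeta+\frac{3\Lambda\beta_{\rm un}\sqrt{1+r}}{\zeta^2}.$$

As $5\Lambda\zeta=\delta K/2$, we conclude that $\beta_{\rm un}\sqrt{1+r}\ge(\delta K/\Lambda)^3/600$. ∎

## Appendix C. Proof of Theorem 4.1

The model is a known multiple of $Y=n^{-1/2}\sum_{i=1}^nz_i\sim\mathcal N(0,I_d)$. By scaling its query, the auditor can obtain $\langle Y,u\rangle+\mathcal N(0,\sigma^2)$ for any unit vector $u$ and any $\sigma>0$. We prove the bounds with a constant multiple of $\delta$ in place of $\delta$, which suffices.

**Leakage per answer.** The queries in parts (i) and (ii) will be mutually orthogonal. Condition on $(X,z^*,c)$, the past, and the current direction $u$. For a known number $m_0$, the answer has law

$$\mathcal N(m_0,\sigma^2+1/n)\ \ \text{(non-member)},\qquad \mathcal N\big(m_0+\langle z^*,u\rangle/\sqrt n,\ \sigma^2\big)\ \ \text{(member)}.$$

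In the non-member world, $z^*$ is independent of the execution. With $x=1/(n\sigma^2)$, the expected relative entropy of one answer is thus $\frac x2+\frac12(x-\log(1+x))$. The auditor's messages have the same conditional law in both worlds. For fixed $\sigma$, the chain rule gives

$$\varepsilon=\frac{1+o(1)}{2n\sigma^2}\ \mathbb E[\text{number of answers}]. \tag{5}$$

**A sequential test.** Choose $\alpha_0<\alpha$ and $\alpha_0'<\alpha'$ whose corresponding value $K_0$ of $K$ is below $K+\delta$. Consider Wald's test [20] of $\mathcal N(0,1)$ against $\mathcal N(\kappa,1)$, with log-likelihood thresholds $\log\frac{\alpha_0}{1-\alpha_0'}$ and $\log\frac{1-\alpha_0}{\alpha_0'}$.

As $\kappa\to0$, the overshoot vanishes and Wald's formulas become exact. The errors tend to $(\alpha_0,\alpha_0')$, and $\kappa^2/2$ times the null expected sample size tends to $K_0$.

Fix a small $\kappa$ and truncate at a large $T$. The resulting test uses at most $T$ observations, has errors strictly below $(\alpha,\alpha')$, and has null expected sample size at most $2(K+\delta)/\kappa^2$. Neither $\kappa$ nor $T$ depends on $n$.

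**Part (i), $s=1$.** We send noisy pieces of $X$, as in testing independence under a rate constraint [23]. Take $T$ disjoint blocks of $d_0=\lfloor d/T\rfloor$ coordinates, and put $\eta=\kappa^2n/d_0\to0$. In round $j$, the auditor forms

$$x_j=\sqrt\eta\,X^{(j)}+\sqrt{1-\eta}\,\xi_j$$

on block $j$, with $\xi_j$ a fresh standard Gaussian. It queries the direction $x_j/\|x_j\|$ and feeds the answer to the sequential test.

In the honest world, the answers are i.i.d. $\mathcal N(0,1+\sigma^2)$. In the dishonest world they are also i.i.d., and given $x_j$ the answer has law

$$\mathcal N\big(\kappa\|x_j\|/\sqrt{d_0},\ 1+\sigma^2-\kappa^2/d_0\big).$$

Its unconditional law tends to $\mathcal N(\kappa,1+\sigma^2)$ in total variation. For a small fixed $\sigma$ and large $n$, the audit is therefore $(\alpha,\alpha')$-accurate. Its honest expected number of rounds is at most $2(K+2\delta)/\kappa^2$.

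In the honest world $X$ is independent of $Y$, so $r\le I(X;\tau\mid Y)$. Given $Y$ and the queries, the answers carry no further information on $X$. Each query uses a block independent of the past. By the chain rule,

$$r\le\mathbb E[\text{rounds}]\cdot\frac{d_0}2\log\frac1{1-\eta}\le(1+o(1))(K+2\delta)n .$$

There are at most $T$ answers, so (5) gives $\varepsilon=O(1/n)$. Pinsker's inequality gives $\beta_{\rm inf}=O(n^{-1/2})$.

**Part (i), $s=0$.** Fix a large $\sigma$, and take $T$ disjoint blocks of $d_1=\lceil\kappa^2n(1+\sigma^2)\rceil$ coordinates. In round $j$, the auditor queries every coordinate of block $j$ and obtains a vector $y_j$. It privately feeds the test the statistic

$$\frac{\langle y_j,X^{(j)}\rangle}{\|X^{(j)}\|\sqrt{1+\sigma^2}} .$$

These statistics are i.i.d. Their law is $\mathcal N(0,1)$ in the honest world, and tends to $\mathcal N(\kappa,1)$ in total variation in the dishonest world. So the audit is accurate for large $n$.

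The transcript is a function of the stopping time and the $T$ potential answer vectors. In the honest world those vectors are independent of $X$, so $r\le\log T$. By (5), $\varepsilon\le(1+o(1))(K+\delta)(1+\sigma^{-2})$. This is at most $K+2\delta$ for large $\sigma$ and $n$.

**Part (i), general $s$.** A public coin selects the first protocol with probability $s$ and the second otherwise. Both $r$ and $\varepsilon$ average under this mixture.

**Part (ii).** Use the first protocol with $T=1$ and $\kappa$ slightly above $2q_e$. Reject when the answer exceeds $\kappa/2$. Since $2\Phi(-\kappa/2)<e$, the total error is below $e$ for small $\sigma$ and large $n$. As before, $r\le(1+o(1))\kappa^2n/2$ and $\beta_{\rm inf}=O(n^{-1/2})$.

**Part (iii).** Restrict all vectors to their first $d_2=\lceil k_0n\rceil$ coordinates, for a constant $k_0$. The protocol is:

1. The owner picks a secret uniform $J\in\{1,\dots,m\}$ and sends $Y_1,\dots,Y_m$. Here $Y_J=(Y+\xi)/\sqrt2$, while $\xi$ and the other $Y_i$ are fresh standard Gaussians.
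2. The auditor sends the bits $b_i=\mathbf 1\{\langle Y_i,X\rangle/\|X\|>\Phi^{-1}(1-\alpha')\}$.
3. The owner returns the value $b_J$. The auditor rejects if it is $1$.

The honest endpoint is rejected with probability exactly $\alpha'$. Put $\rho=(2n)^{-1/2}$. In the dishonest world, given $X$, the statistic for $Y_J$ is $\mathcal N(\rho\|X\|,1-\rho^2)$. Since $\rho\|X\|\to\sqrt{k_0/2}$ in probability, a large $k_0$ gives error at most $\alpha$.

In the honest world, the list and $J$ are independent of $X$. Only $m$ further bits determine $\tau$, so $r\le m\log2$.

To bound the leakage, let $\Gamma(y,z)$ be the density of a $\rho$-correlated standard Gaussian pair with respect to an independent pair. Under the independent law,

$$\chi:=\mathbb E(\Gamma-1)^2=(1-\rho^2)^{-d_2}-1=O(1).$$

In the non-member world, given $(\tau,X,z^*)$, the index $J$ is uniform on $S=\{i:b_i=b_J\}$. The membership likelihood ratio is therefore

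$$R=\frac1{|S|}\sum_{i\in S}\Gamma(Y_i,z^*).$$

Condition on $X$, $J$ and all the bits. The vectors $Y_i$ with $i\in S$ are then independent standard Gaussians conditioned on one half-space $H$. Its measure $\pi$ is at least $\pi_0:=\min\{\alpha',1-\alpha'\}$. Expanding $(R-1)^2$ produces two kinds of terms.

- Each diagonal term $(\Gamma(Y_i,z^*)-1)^2$ has conditional mean at most $\chi/\pi_0$.
- Each off-diagonal product has conditional mean $\pi^{-2}\operatorname{Var}\big(\Pr[Y'\in H\mid z^*]\big)$, where $Y'$ is $\rho$-correlated with $z^*$. The maximal correlation of this Gaussian pair is $\rho$, so the mean is at most $\rho^2/\pi_0$.

Finally, given $b_J$, the size $|S|$ has law $1+\mathrm{Bin}(m-1,\pi)$. Hence $\mathbb E|S|^{-1}\le1/(m\pi_0)$, and

$$4\beta_{\rm un}^2\le\mathbb E(R-1)^2\le\frac{\chi}{m\pi_0^2}+\frac1{2n\pi_0}=O(1/m)$$

for $m\le n$. ∎
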